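# The Price of Linear Decisions in Multi-Objective Minimax Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a team can lose by using linear decisions against a worst-case state of nature. For any symmetric convex uncertainty set and any norm as cost, the largest loss over all teams is exactly the supremum of a ratio between an anisotropic Cheeger constant and a nuclear norm. For $M$ quadratic objectives and a state in the intersection of $L$ ellipsoids, the largest loss is of order $M\ln(2+L/M)$. A semidefinite program finds linear decisions with this guarantee, whatever the number of players, the dimensions and the measurements. For $M$ squared induced norms, the sharp factor is exactly $M$. This answers a question of Gattami in the negative. Finally, we prove an $\mathcal S$-procedure for nonlinear team decisions under a quadratic premise on the state. It loses a universal constant, and some loss is unavoidable with two players.

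## 1. Introduction

We study teams whose members act on different linear measurements of a common state. The model goes back to Marschak [17], and Radner [21] proved that linear decisions are optimal for a Gaussian state and a convex quadratic cost. Ho and Chu [12] reduced partially nested dynamic problems to static ones. In the worst-case setting, Gattami, Bernhardsson and Rantzer [9] proved that linear decisions are optimal for one quadratic cost normalized by the squared norm of the state.

Gattami [7] extended Radner's theorem to several quadratic constraints and left two deterministic problems open. The first is whether linear decisions remain optimal under several worst-case quadratic constraints. The second asks for an $\mathcal S$-procedure, in which one quadratic inequality is required only where another holds. Theorem 4 of the later preprint [8] asserts a positive answer to the first problem. That assertion is incorrect, as the next example shows.

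**Example 1.** One player observes $x\in\mathbb R^2$ and must choose $u\in\mathbb R$ such that
$$u(u-x_1)\le0,\qquad u(u-x_2)\le0,\qquad (u-x_1)(u-x_2)\le0 .$$
All three forms are strictly convex in $u$, and the median of $0,x_1,x_2$ is feasible. The first two constraints force a linear decision to vanish on both axes, hence everywhere. The third then fails at $x=(1,1)$.

The argument in [8] tests all constraints against one covariance matrix, whereas duality requires one for each constraint. The question is therefore how large the loss from linear decisions can be.

Much is known for a single decision maker. Linear estimators are optimal on the intersection of two centered ellipsoids [18, 6]. On $L$ ellipsoids they are optimal up to logarithmic factors, by work of Juditsky and Nemirovski [13, 14] related to the relaxation bound of [19]. A gap of order $M$ between linear and nonlinear decisions with $M$ outputs is implicit in Kashin's theorem [15]. Bertsimas and Goyal [2] bound the loss of fully informed affine policies in robust linear programs. For teams, Kulkarni [16] proves asymptotic near-optimality of linear decisions in a stochastic model with log-concave noise. We know of no earlier dimension-free guarantee for general teams with a bounded worst-case state.

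Our results are as follows.

- Theorem 1 gives an exact formula for the largest loss, for every symmetric convex uncertainty set and every norm.
- Theorems 2 and 3 show that for $M$ quadratic objectives and $L$ ellipsoids, the largest ratio of linear to nonlinear optimal cost lies between
$$\tfrac1{24}M\ln(2+L/M)\qquad\text{and}\qquad M\bigl(41+8\ln(1+L/M)\bigr).$$
- Theorem 4 treats the first problem of [7]. The sharp factor for $M$ squared induced norms is $M$. For general quadratic constraints there is no finite factor, even with two constraints.
- Theorem 5 is an $\mathcal S$-procedure for teams when the premise involves only the state. Example 3 shows that no such theorem holds when the premise involves the decisions.

The proofs rest on one observation: restricted information imposes divergence equations on the map from state to output. We combine it with several classical ideas. These are integration by parts against a smooth prior, as in the van Trees inequality [10]; the cosine prior [3]; continuous max-flow min-cut duality [23]; and Andersén's decomposition of divergence-free polynomial fields into shears [1]. Standard results that we use without proof are stated in the Appendix.

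## 2. Notation

| Symbol | Meaning |
|---|---|
| $\mathbb S^n,\ \mathbb S^n_+$ | Symmetric, and positive semidefinite, $n\times n$ matrices |
| $\succeq,\ \succ$ | The semidefinite and definite orders |
| $\lvert x\rvert$ | The Euclidean norm |
| $\lVert z\rVert,\ \lVert z\rVert_*$ | A norm on $\mathbb R^q$ and its dual |
| $\langle Z,T\rangle,\ \lVert T\rVert_F$ | $\mathbf{Tr}\,Z^TT$ and the Frobenius norm |
| $\operatorname{div}_Zw$ | $\sum_{a,b}Z_{ab}\,\partial w_a/\partial x_b$, for $w:\mathbb R^n\to\mathbb R^q$ |
| $\mathcal C$ | Decisions $\mu=(\mu_1,\dots,\mu_N)$ with each $\mu_i$ Borel and bounded on bounded sets |
| $\mathbf E,\ \operatorname{vol}$ | Expectation and Lebesgue measure |

A *test density* is a Lipschitz probability density $p$ with compact support. Its score is $s=-\nabla p/p$ on $\{p>0\}$, and its Fisher matrix is $F(p)=\mathbf E\,ss^T$.

## 3. Minimax Team Theory

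A team is given by matrices $A,B_1,\dots,B_N,C_1,\dots,C_N$. Nature chooses $x\in\mathbb R^n$. Player $i$ observes $y_i=C_ix$ and chooses $u_i=\mu_i(y_i)$. The output is
$$z(x)=Ax+\sum_{i=1}^NB_i\mu_i(C_ix)\in\mathbb R^q .$$
Linear decisions $u_i=K_iy_i$ give $z=Tx$, where $T$ ranges over the affine space
$$\mathcal T=\Bigl\{A+\sum_iB_iK_iC_i\Bigr\}.$$

### 3.1. From nonlinear to linear decisions

Averaging the derivative of a decision preserves its information constraint. The next result does this without assuming differentiability.

**Proposition 1.** *Let $\mu\in\mathcal C$, $H\in\mathbb R^{n\times r}$, and let $p$ be a test density on $\mathbb R^r$. Then some $T\in\mathcal T$ satisfies*
$$TH=-\int z(H\xi)\nabla p(\xi)^Td\xi=\mathbf E\,z(H\xi)s^T. \tag{1}$$

*Proof.* Put $G_i=-\int\mu_i(C_iH\xi)\nabla p^Td\xi$. If $C_iHd=0$, then $\mu_i(C_iH\xi)$ is constant on lines parallel to $d$. The derivative of $p$ integrates to zero along each such line, so $G_id=0$. Hence $G_i=K_iC_iH$ for some $K_i$. Since $-\int\xi\nabla p^Td\xi=I$, the first equality follows. The second holds because $\nabla p=0$ almost everywhere on $\{p=0\}$. ∎

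**Remark.** Formula (1) also holds when $p$ is a standard Gaussian density, or the product of one with a test density, provided $z(H\xi)$ and $s$ are square integrable. To see this, multiply the Gaussian factor by a smooth cutoff of radius $R$, normalize, and let $R\to\infty$. The integrals converge by dominated convergence, and the affine space $\mathcal TH$ is closed.

Each player whose matrices satisfy $B_i^TZC_i^T=0$ contributes a field with $\operatorname{div}_Z=0$. The following variant of Andersén's lemma [1] shows that such players can together produce every polynomial field of this kind.

**Proposition 2.** *Let $Z\ne0$. Every polynomial map $w:\mathbb R^n\to\mathbb R^q$ with $\operatorname{div}_Zw=0$ is a finite sum of maps $b(c^Tx)^k$ with $b^TZc=0$ and $k\ge0$.*

*Proof.* The homogeneous parts of $w$ satisfy the equation separately, and constants are obtained with $k=0$, $c=0$. So let $w$ be homogeneous of degree $k\ge1$. Let $\Lambda$ be a linear functional on the homogeneous maps of degree $k$ that annihilates all the stated maps. It suffices to show that $\Lambda(w)=0$.

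Write $\Lambda(b(c^Tx)^k)=b^T\Phi(c)$, where $\Phi$ is a homogeneous polynomial map of degree $k$. By assumption, $\Phi(c)$ is a multiple of $Zc$ for every $c$. Choose a coordinate $\ell(c)=(Zc)_a$ that is not identically zero. Then $\Phi_a$ vanishes on $\ker\ell$, so $\Phi_a=f\ell$ for a form $f$ of degree $k-1$. It follows that $\Phi(c)=f(c)Zc$ where $\ell(c)\ne0$, and hence everywhere.

By matching coefficients in $c$, define a linear functional $\Lambda'$ on forms of degree $k-1$ with $\Lambda'((c^Tx)^{k-1})=f(c)$. For arbitrary $b$ and $c$,
$$\operatorname{div}_Z\bigl(b(c^Tx)^k\bigr)=k\,(b^TZc)(c^Tx)^{k-1}.$$
Thus $k\Lambda=\Lambda'\circ\operatorname{div}_Z$ on all maps $b(c^Tx)^k$. These span the homogeneous maps of degree $k$, so $\Lambda(w)=0$. ∎

### 3.2. The exact price of linear decisions

Let $D\subset\mathbb R^n$ be compact and convex, with $D=-D$ and nonempty interior. Define
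$$J^\star=\inf_{\mu\in\mathcal C}\sup_{x\in D}\|z(x)\|,\qquad J_{\rm lin}=\min_{T\in\mathcal T}\max_{x\in D}\|Tx\|.$$
Let $\rho(D,\|\cdot\|)$ be the least constant such that $J_{\rm lin}\le\rho J^\star$ for every team. For $Z\in\mathbb R^{q\times n}$, put
$$h(Z)=\inf_p\int\|Z\nabla p\|_*\,dx,\qquad \nu(Z)=\max\{\langle Z,T\rangle:\ \|Tx\|\le1\text{ on }D\}.$$
The infimum is over test densities supported in $D$, and the maximum is over all $q\times n$ matrices. Thus $h$ is an anisotropic Cheeger constant of $D$, and $\nu$ is the nuclear norm dual to the operator norm.

**Theorem 1.** *For every such $D$ and every norm,*
$$\rho(D,\|\cdot\|)=\sup_{Z\ne0}\frac{h(Z)}{\nu(Z)}.$$
*This value is approached by finite teams with scalar measurements, scalar actions and polynomial decisions.*

*Proof.* Consider a team with $J_{\rm lin}>0$. Separate $\mathcal T$ from the open ball of radius $J_{\rm lin}$ in the operator norm. A linear functional bounded below on an affine space is constant there. We therefore obtain $Z$ with $\nu(Z)=1$ and $\langle Z,T\rangle=J_{\rm lin}$ for all $T\in\mathcal T$. For any $\mu$ and any test density supported in $D$, Proposition 1 with $H=I$ gives
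$$J_{\rm lin}=-\int z^TZ\nabla p\,dx\le\sup_D\|z\|\int\|Z\nabla p\|_*\,dx .$$
Hence $J_{\rm lin}\le h(Z)J^\star$, which proves the upper bound.

For the lower bound, fix $Z\neq0$ and $0<\theta<1$, and write $h=h(Z)$.

*Step 1: a bounded field with constant divergence.* Let $f$ be smooth with compact support in the interior of $D$. Applying the definition of $h$ to the normalization of $|f|$ gives
$$h\Bigl|\int f\Bigr|\le\int\|Z\nabla f\|_* .$$
So $Z\nabla f\mapsto-h\int f$ is a well-defined linear functional of norm at most one on a subspace of $L^1(D;\|\cdot\|_*)$. By the Hahn–Banach theorem, it is represented by a measurable field $w$ with $\|w\|\le1$. This means that $\operatorname{div}_Zw=h$ in the interior of $D$, in the sense of distributions.

Put $D'=\theta^{-1/2}D$. Mollifying $x\mapsto w(\theta x)$ gives a smooth field $w_1$ on a neighborhood of $D'$ with $\|w_1\|\le1$ and $\operatorname{div}_Zw_1=\theta h$.

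*Step 2: a polynomial field.* Choose $a\in\mathbb R^q$ such that $d=Z^Ta$ is a unit vector, and write $x=y+td$ with $y\perp d$. For $y$ in the projection of $D$, the interval $\{t:y+td\in D'\}$ has positive length, and its endpoints are continuous in $y$. By the Weierstrass theorem, some polynomial $t_0(y)$ lies in this interval for all such $y$.

Let $w_2$ be a polynomial field within $\delta$ of $w_1$ in $C^1(D')$. Set
$$R=\operatorname{div}_Zw_2-\theta h,\qquad \varphi(y+td)=\int_{t_0(y)}^tR(y+\tau d)\,d\tau .$$
Then $\varphi$ is a polynomial, it is $O(\delta)$ on $D$, and $\operatorname{div}_Z(a\varphi)=d^T\nabla\varphi=R$. For small $\delta$, the field $w_3=w_2-a\varphi$ satisfies $\|w_3\|\le1/\theta$ on $D$ and $\operatorname{div}_Zw_3=\theta h$ identically.

*Step 3: the team.* Choose $A$ with $\langle Z,A\rangle=\theta h$. Proposition 2 gives
$$w_3(x)=Ax+\sum_{i=1}^Nb_i(c_i^Tx)^{k_i},\qquad b_i^TZc_i=0 .$$
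Take $B_i=b_i$ and $C_i=c_i^T$. The decisions $u_i=y_i^{k_i}$ show that $J^\star\le1/\theta$. Every $T\in\mathcal T$ has $\langle Z,T\rangle=\theta h$, so $J_{\rm lin}\ge\theta h/\nu(Z)$. Letting $\theta\to1$ finishes the proof. ∎

The price exceeds one even for a disc and a single quadratic cost. Thus the theorem of [9] does not survive when the induced norm is replaced by a bound on the state.

**Example 2.** Let $|x|\le1$ in $\mathbb R^2$. Two players observe $y_\pm=x_1\pm x_2/2$, and
$$z=(x_1+5u_++5u_-,\ \ x_2-u_++u_-).$$
Every $T\in\mathcal T$ has $T_{11}+10T_{22}=11$, so $J_{\rm lin}\ge1$. Now take $u_\pm=-\epsilon(y_\pm^3-y_\pm/2)$. Then $|z|^2=|x|^2-2\epsilon f(x)+O(\epsilon^2)$, where
$$f(x)=\sum_\pm(5x_1\mp x_2)(y_\pm^3-y_\pm/2).$$
On the unit circle, expansion gives $f=5x_1^4+x_2^4/4>0$. Hence $f$ is bounded below by a positive constant near the circle, and $J^\star<1$ follows by taking $\epsilon>0$ small.

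## 4. Team Problems with Several Quadratic Objectives

Split the output into blocks $z_1,\dots,z_M$, and split $T$ into the corresponding row blocks $T_j$. Let $S_1,\dots,S_L\in\mathbb S^n_+$ have a positive definite sum. Consider
$$\gamma^\star=\inf_{\mu\in\mathcal C}\ \sup_{x\in D}\ \max_{j\le M}|z_j(x)|^2,\qquad D=\{x:\ x^TS_lx\le1,\ l=1,\dots,L\}. \tag{2}$$
Every positive semidefinite quadratic form in $(x,u)$ can be written as $|z_j|^2$, and different budgets for the objectives can be absorbed by scaling. Let $\gamma_{\rm lin}$ be the value of (2) over linear decisions.

### 4.1. Computation of near-optimal decisions

Let $\gamma_{\rm sdp}$ be the value of the semidefinite program
$$\begin{aligned}\min_{\gamma,\ T\in\mathcal T,\ \tau_{jl}\ge0}\quad&\gamma\\ \text{subject to}\quad&\sum_l\tau_{jl}\le\gamma,\qquad\begin{bmatrix}\sum_l\tau_{jl}S_l&T_j^T\\T_j&I\end{bmatrix}\succeq0,\qquad j=1,\dots,M.\end{aligned}\tag{3}$$
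By a Schur complement, every feasible $T$ has cost at most $\gamma$. So $\gamma^\star\le\gamma_{\rm lin}\le\gamma_{\rm sdp}$.

To reverse these inequalities, we need a density inside the ellipsoids whose Fisher matrix is small on average. Write
$$c(M,L)=M\bigl(41+8\ln(1+L/M)\bigr).$$

**Proposition 3.** *Let $\tilde S_1,\dots,\tilde S_L\in\mathbb S^r_+$ have traces at most one and a positive definite sum. There is a test density $p$, supported in $\{\xi:\xi^T\tilde S_l\xi\le1\text{ for all }l\}$, such that*
$$\mathbf{Tr}\,GF(p)\le c(M,L)\qquad\text{whenever }0\preceq G\preceq I,\ \ \mathbf{Tr}\,G\le M .$$

*Proof.* Put $a=4\ln(60(1+L/M))$. For $0\le Q\le2a$, define $g(Q)=(1-t^3)^3$ with $t=(Q-a)_+/a$, and let $g=0$ beyond $2a$. Then $g$ is $C^2$, and $\psi=-\ln g$ is convex and nondecreasing on $[0,2a)$. Differentiation gives
$$g\psi'=\frac{9t^2(1-t^3)^2}{a}\le\frac9a,\qquad g\psi''=\frac{9t(2+t^3)(1-t^3)}{a^2}\le\frac{18}{a^2}.$$

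Let $Q_l=\xi^T\tilde S_l\xi$, and consider the compactly supported $C^2$ density
$$p_0(\xi)\ \propto\ e^{-|\xi|^2/2}\prod_lg(Q_l).$$
Where $Q_l<2a$, the Hessian of $\psi(Q_l)$ is
$$N_l=4\psi''(Q_l)\,\tilde S_l\xi\xi^T\tilde S_l+2\psi'(Q_l)\,\tilde S_l\succeq0 .$$
Since $|\tilde S_l\xi|^2\le Q_l<2a$ there, we have
$$g(Q_l)\,\mathbf{Tr}\,N_l\le\frac{162}{a}\,\mathbf 1\{Q_l>a\}. \tag{4}$$
On $\{p_0>0\}$ we have $\nabla^2p_0=p_0\,(ss^T-I-\sum_lN_l)$, and elsewhere $\nabla^2p_0=0$. Each $p_0N_l$ is integrable by (4). Since $\int\nabla^2p_0=0$,
$$F(p_0)=I+\sum_l\mathbf E\,N_l,\qquad\text{so}\qquad\mathbf{Tr}\,GF(p_0)\le M+\sum_l\mathbf E\,\mathbf{Tr}\,N_l. \tag{5}$$

Let $p_l$ be the density obtained from $p_0$ by omitting the factor $g(Q_l)$. It is proportional to $e^{-|\xi|^2/2}\chi(\xi)$ with $\chi$ even and log-concave. By Prékopa's theorem, the function $\theta\mapsto\int e^{-|\xi-\theta|^2/2}\chi(\xi)\,d\xi$ is log-concave. It is also even, so it is largest at zero. Equivalently,
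$$\mathbf E_{p_l}e^{\theta^T\xi}\le e^{|\theta|^2/2}.$$
Substitute $\theta=\tilde S_l^{1/2}\zeta/\sqrt2$ and average over a standard Gaussian $\zeta$. This gives
$$\mathbf E_{p_l}e^{Q_l/4}\le\det(I-\tilde S_l/2)^{-1/2}\le\sqrt2 .$$
Under $p_l$, the event $Q_l>a$ therefore has probability at most
$$\sqrt2e^{-a/4}\le\epsilon:=\frac1{42(1+L/M)}.$$

Now $p_0=p_l\,g(Q_l)/\mathbf E_{p_l}g(Q_l)$, and the denominator is at least $1-\epsilon$. By (4) and (5),
$$\mathbf{Tr}\,GF(p_0)\le M+\frac{162}{a}\cdot\frac{L\epsilon}{1-\epsilon}\le M+\frac{162M}{41a}.$$
Let $p$ be the density of $\xi/\sqrt{2a}$ when $\xi$ has density $p_0$. It has the required support, and $F(p)=2aF(p_0)$. The claim follows because $8\ln60+324/41<41$. ∎

**Theorem 2.** *For every team,*
$$\gamma^\star\le\gamma_{\rm lin}\le\gamma_{\rm sdp}\le c(M,L)\,\gamma^\star .$$
*When $L=1$, the factor can be replaced by $\pi^2M$.*

*Proof.* Write $\gamma=\gamma_{\rm sdp}$ and assume $\gamma>0$. For fixed $T$ and $j$, semidefinite duality gives
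$$\min\Bigl\{\sum_l\tau_l:\ \tau\ge0,\ \sum_l\tau_lS_l\succeq T_j^TT_j\Bigr\}=\max\bigl\{\mathbf{Tr}\,T_jXT_j^T:\ X\succeq0,\ \mathbf{Tr}\,S_lX\le1\ \forall l\bigr\},$$
since both programs are strictly feasible. Hence
$$\gamma=\min_{T\in\mathcal T}\ \max_{\lambda,X_1,\dots,X_M}\ \sum_j\mathbf{Tr}\,T_jX_jT_j^T, \tag{6}$$
where $\lambda$ is a probability vector, $X_j\succeq0$, and $\mathbf{Tr}\,S_lX_j\le\lambda_j$ for all $j,l$. The maximization is over a compact convex set, and the maximum tends to infinity with $T$. So there is a saddle point $(T^\circ;\lambda,X_1,\dots,X_M)$. Stationarity in $T$ and optimality of $T^\circ$ give, respectively,
$$\sum_j\mathbf{Tr}\,T_j^\circ X_jT_j^T=\gamma\quad\text{for all }T\in\mathcal T,\qquad\quad \mathbf{Tr}\,T_j^\circ X_jT_j^{\circ T}\le\lambda_j\gamma. \tag{7}$$
Discard the indices with $\lambda_j=0$, for which $X_j=0$.

Factor $\sum_jX_j=HH^T$ with $H$ of full column rank $r$. Then $X_j=HY_jH^T$, where $Y_j\succeq0$ and $\sum_jY_j=I$. The matrices $\tilde S_l=H^TS_lH$ satisfy the hypotheses of Proposition 3. Define
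$$U_j=T_j^\circ HY_j^{1/2},\qquad W_j=U_jY_j^{1/2},\qquad G=\sum_j\frac{W_j^TW_j}{\lambda_j\gamma}.$$
By (7), $\|U_j\|_F^2\le\lambda_j\gamma$. Therefore $W_j^TW_j\preceq\lambda_j\gamma Y_j$ and $\|W_j\|_F^2\le\lambda_j\gamma$. It follows that
$$0\preceq G\preceq I,\qquad\mathbf{Tr}\,G\le M .$$

Take any $\mu\in\mathcal C$ and any test density $p$. Insert the matrix $T$ of Proposition 1 into (7) to obtain
$$\gamma=\sum_j\langle W_j,T_jH\rangle=\sum_j\mathbf E\,z_j(H\xi)^TW_js .$$
The Cauchy–Schwarz inequality with weights $\lambda_j$ now yields
$$\gamma\le\mathbf{Tr}\,GF(p)\cdot\sum_j\lambda_j\mathbf E|z_j(H\xi)|^2. \tag{8}$$
For the density of Proposition 3 we have $H\xi\in D$ almost surely, so the last sum is at most the cost of $\mu$. This proves the first claim.

If $L=1$, choose $H$ so that $\tilde S_1$ is diagonal. Since its trace is at most one, $H$ maps $[-1,1]^r$ into $D$. The density $\prod_k\cos^2(\pi\xi_k/2)$ on this cube has Fisher matrix $\pi^2I$, and (8) gives the factor $\pi^2M$. ∎

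**Remark.** Theorem 2 extends to a state $(x,v)$, where $x\in D$ is adversarial, $v$ is standard Gaussian, and the objectives are $\mathbf E_v|z_j|^2$. Write $T_j=[T_j^x\ \ T_j^v]$. In (3), use $T_j^x$ in the matrix inequality and add $\|T_j^v\|_F^2$ to $\sum_l\tau_{jl}$. This adds $\sum_j\lambda_j\|T_j^v\|_F^2$ to (6). Apply (1) to the joint density of $(\xi,v)$. Then $W_js$ is replaced by $W_js+\lambda_jT_j^{\circ v}v$, whose two terms are uncorrelated. Since $\sum_j\lambda_j\|T_j^{\circ v}\|_F^2\le\gamma$, the factor increases by at most one.

### 4.2. Sharpness

We bound $h$ from below by a volume comparison. Logarithms of the ratio between the number of slabs and the dimension are familiar from volume estimates for polytopes [4].

**Proposition 4.** *Let $V\in\mathbb R^{n\times q}$ have rank $q\ge2$. Put $D_V=\{\xi:V\xi\in D\}$, and let $\mathbb B$ be the unit ball of $\|\cdot\|$. Then*
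$$h(V^T)\ge q\,(\operatorname{vol}\mathbb B/\operatorname{vol}D_V)^{1/q}.$$

*Proof.* Let $p$ be a test density supported in $D$, and put $f(\xi)=p(x_0+V\xi)$. Then $\nabla f=V^T\nabla p$ almost everywhere on almost every slice. By Brunn's theorem, the support of $f$ has volume at most $\operatorname{vol}D_V$. The anisotropic Sobolev inequality and Hölder's inequality give
$$\int\|\nabla f\|_*\ge q(\operatorname{vol}\mathbb B)^{1/q}\|f\|_{L^{q/(q-1)}}\ge q\Bigl(\frac{\operatorname{vol}\mathbb B}{\operatorname{vol}D_V}\Bigr)^{1/q}\int f .$$
Integrate over $x_0$ orthogonal to the range of $V$. ∎

**Theorem 3.** *For all $M,L\ge1$, there is a problem (2) with scalar measurements and actions such that*
$$\gamma_{\rm lin}\ge\tfrac1{24}M\ln(2+L/M)\,\gamma^\star>0 .$$

*Proof.* We use the norm $\|z\|=\max_j|z_j|$. By Theorem 1, it suffices to exceed the stated factor with $\rho^2$. Positivity of $\gamma^\star$ then follows from $\gamma_{\rm lin}>0$ and Theorem 2. Objectives and ellipsoids may be repeated, so we may use fewer than $M$ and $L$ of them.

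Suppose first that $L<8M$. Let $D$ be the Euclidean unit ball of $\mathbb R^{Md}$, let each output block have dimension $d$, and take $V=I$. Then $\nu(I)\le Md$. The volume $\omega_d$ of the unit ball of $\mathbb R^d$ satisfies $\omega_d^{1/d}\sim\sqrt{2\pi e/d}$. Hence Proposition 4 gives
$$\rho^2\ge(\omega_d^M/\omega_{Md})^{2/(Md)}\longrightarrow M\qquad(d\to\infty).$$
This suffices because $\ln10<24$.

Now suppose that $L\ge8M$. Let $m$ be the largest power of two not exceeding $M$, and put $k=\lfloor\log_2(L/m)\rfloor\ge3$. Take $m$ output blocks of dimension $k$, so that $q=mk$. Let $D=[-1,1]^{m2^k}$, which is defined by at most $L$ quadratic constraints. Index its coordinates by $t\in\{1,\dots,m\}$ and $\sigma\in\{-1,1\}^k$. With an $m\times m$ Hadamard matrix $(\alpha_{tj})$, define $V=[V_1\ \cdots\ V_m]$ by
$$(V\xi)_{t,\sigma}=\sum_{j=1}^m\alpha_{tj}\,\sigma^T\xi_j,\qquad\xi_j\in\mathbb R^k .$$

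We first bound $\nu(V^T)$. Every row of $V_j$ has length $\sqrt k$. For a standard Gaussian $\zeta\in\mathbb R^k$, we therefore have
$$V_j=\sqrt{\pi k/2}\ \mathbf E\,\operatorname{sign}(V_j\zeta)\,\zeta^T,$$
where the sign is taken coordinatewise. If $\|Tx\|\le1$ on $D$, it follows that $\mathbf{Tr}\,T_jV_j\le\sqrt{\pi k/2}\,\mathbf E|\zeta|\le k\sqrt{\pi/2}$. Summing over $j$ gives $\nu(V^T)\le q\sqrt{\pi/2}$.

Next, $\xi\in D_V$ exactly when each vector $\sum_j\alpha_{tj}\xi_j$ lies in the unit ball of $\ell_1^k$. This change of variables has determinant of modulus $m^{q/2}$. Thus
$$(\operatorname{vol}D_V)^{1/q}=\frac{(2^k/k!)^{1/k}}{\sqrt m}\le\frac{2e}{k\sqrt m}.$$
The ball $\mathbb B$ contains a cube of side $2/\sqrt k$, so Proposition 4 gives $h(V^T)\ge q\sqrt{km}/e$. Consequently
$$\rho^2\ge\frac{2km}{\pi e^2}>\frac{kM}{24}.$$
Finally, $\ln(2+L/M)\le\ln(2+2^{k+1})\le k$ for $k\ge3$. ∎

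## 5. Team Problems with Power Constraints

We turn to the homogeneous problem of [7], where the state is unrestricted. Define
$$\beta^\star=\inf_{\mu\in\mathcal C}\ \sup_{x\ne0}\ \max_{j\le M}\frac{|z_j(x)|^2}{|x|^2},$$
and let $\beta_{\rm lin}$ be the value over linear decisions.

Our lower bounds use players who see the whole state except its component in the direction in which they act. With linear decisions they cannot change the trace of $T$. With nonlinear decisions they can redistribute it among the blocks according to the state.

**Proposition 5.** *Let $\kappa_1,\dots,\kappa_M$ be smooth on $\mathbb R^M\setminus\{0\}$ and homogeneous of degree zero, with $\sum_j\kappa_j=M$. For every $\epsilon>0$ there are $d$ and a finite team with $x,z\in(\mathbb R^d)^M$ such that:*

*(a) every $T\in\mathcal T$ has $\mathbf{Tr}\,T=Md$;*

*(b) some continuous decision, homogeneous of degree one, satisfies*
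$$\bigl|z_j(x)-\kappa_j(|x_1|,\dots,|x_M|)\,x_j\bigr|\le\epsilon|x|\qquad\text{for all }j\text{ and }x\ne0 .$$

*Proof.* Put $n=Md$, and let $\Pi_j$ be the orthogonal projection onto block $j$. Define
$$\Delta(x)=\sum_j\bigl(\kappa_j(|x_1|,\dots,|x_M|)-1\bigr)\Pi_j,\qquad\Delta(0)=0 .$$
This matrix is symmetric and has trace zero. The functions $\kappa_j$ are bounded, and they are Lipschitz near the unit sphere. So there is a constant $\Gamma$, independent of $d$, such that the coefficients of $\Delta(y)$ and $\Delta(x)$ differ by at most $\Gamma|y-x|$ for $|x|=1$ and all $y$.

For a unit vector $b$, put
$$y=(I-bb^T)x,\qquad u_b(x)=(n+2)\,b^T\Delta(y)y .$$
Let $b$ be uniform on the sphere. Then $\mathbf E\,bb^T=I/n$, and for any symmetric $\Delta$ of trace zero,
$$\mathbf E\,(b^T\Delta b)\,bb^T=\frac{2\Delta}{n(n+2)}.$$
These identities imply
$$(n+2)\,\mathbf E\,bb^T\Delta(x)y=\Delta(x)x .$$
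For $|x|=1$, the error from using $\Delta(y)$ in place of $\Delta(x)$ satisfies
$$|b^T(\Delta(y)-\Delta(x))y|\le\Gamma|b^Tx|\sum_j\bigl(|b^T\Pi_jx|+|b^Tx|\bigr).$$
Multiply by $|a^Tb|$ for an arbitrary unit vector $a$ and apply Hölder's inequality. Since $\mathbf E(a^Tb)^4=3/(n(n+2))$, we obtain
$$\bigl|\mathbf E\,bu_b(x)-\Delta(x)x\bigr|\le2M\Gamma(n+2)\Bigl(\frac3{n(n+2)}\Bigr)^{3/4}.$$
Fix $d$ so large that the right side is at most $\epsilon/2$.

The map $(b,x)\mapsto bu_b(x)$ is continuous on the product of the unit spheres. Its expectation is therefore within $\epsilon/2$ of a finite Riemann sum $\sum_i\theta_ib_iu_{b_i}(x)$, uniformly for $|x|=1$. Take
$$A=I,\qquad B_i=b_i,\qquad C_i=I-b_ib_i^T,\qquad\mu_i(y)=\theta_i(n+2)\,b_i^T\Delta(y)y .$$
Then (b) holds by homogeneity. Property (a) holds because $\mathbf{Tr}\,b_iK_iC_i=K_iC_ib_i=0$. ∎

**Theorem 4.**

*(i) Every team satisfies $\beta_{\rm lin}\le M\beta^\star$. For every $M$, the factor $M$ is the best possible.*

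*(ii) For every $c>0$ there are a team and matrices $P_1,P_2\succ0$ such that some decision satisfies*
$$|z_j(x)|^2\le x^TP_jx\qquad\text{for all }x\text{ and }j=1,2,$$
*while no linear decision satisfies these constraints with $cP_j$ in place of $P_j$.*

*Proof.* (i) The value $\beta_{\rm lin}$ equals $\gamma_{\rm sdp}$ with $L=1$ and $S_1=I$. Let $\mu$ have finite cost $\beta$. By the remark after Proposition 1, inequality (8) holds for the standard Gaussian density, whose Fisher matrix is $I$. Moreover,
$$\mathbf E|z_j(H\xi)|^2\le\beta\,\mathbf{Tr}\,HH^T\le\beta .$$
Hence $\beta_{\rm lin}\le M\beta$.

For sharpness, apply Proposition 5 with
$$\kappa_j(t)=\frac{M/w_j}{\sum_k1/w_k},\qquad w_j=(t_j^2+\delta|t|^2)^{1/2},\qquad\delta>0 .$$
The harmonic mean is at most the quadratic mean, so
$$\kappa_j(t)\,|t_j|\le\frac{M}{\sum_k1/w_k}\le(1/M+\delta)^{1/2}|t| .$$
Thus $\beta^\star\le((1/M+\delta)^{1/2}+\epsilon)^2$. By (a), every $T\in\mathcal T$ has a diagonal entry of at least one, so $\beta_{\rm lin}\ge1$. Let $\delta,\epsilon\to0$.

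(ii) Apply Proposition 5 with $M=2$, $\kappa_1=2t_2^2/|t|^2$ and $\kappa_2=2t_1^2/|t|^2$. Then $\kappa_1|t_1|\le|t_2|$ and $\kappa_2|t_2|\le|t_1|$. The resulting decision satisfies
$$|z_1|^2\le2|x_2|^2+2\epsilon^2|x|^2,\qquad|z_2|^2\le2|x_1|^2+2\epsilon^2|x|^2 .$$
Let the right sides define $P_1$ and $P_2$. For any $T\in\mathcal T$, property (a) gives a coordinate unit vector $x$, in some block $j$, with $|T_jx|\ge1$. At that vector $x^TP_jx=2\epsilon^2$. Choose $\epsilon$ with $2c\epsilon^2<1$. ∎

**Remark.** The decisions above have at most linear growth. Both lower bounds therefore persist when a sufficiently small multiple of $|u|^2$ is added to each objective, which makes every objective strictly convex in $u$.

## 6. An $\mathcal S$-Procedure for Teams

Every quadratic form that is strictly convex in $u$ can be written as $|z|^2-x^TPx$ with $P\succeq0$. We now require this form to be nonpositive only on a quadratic cone, which need not be convex.

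**Theorem 5.** *Let $P\in\mathbb S^n_+$, and let $S\in\mathbb S^n$ have a positive eigenvalue. Suppose that some $\mu\in\mathcal C$ satisfies*
$$x^TSx\ge0\ \Longrightarrow\ |z(x)|^2\le x^TPx. \tag{9}$$
*Then there are $T\in\mathcal T$ and $\tau\ge0$ such that*
$$\begin{bmatrix}41P-\tau S&T^T\\T&I\end{bmatrix}\succeq0. \tag{10}$$
*In particular, a linear decision satisfies (9) on the same cone, with $41P$ in place of $P$.*

*Proof.* Let $\mathbb X=\{X\succeq0:\mathbf{Tr}\,X=1,\ \mathbf{Tr}\,SX\ge0\}$ and fix $X\in\mathbb X$. Write $X=HH^T$ with $H^TSH=\operatorname{diag}(\sigma_k)$, so that $\sum_k\sigma_k\ge0$. Choose independent variables $\xi_k$ with densities
$$\cos^2(\pi t/2)\,\mathbf 1\{|t|\le1\}\ \text{ if }\sigma_k\le0,\qquad\tfrac12\cos^2(\pi t/2)\,\mathbf 1\{1\le|t|\le3\}\ \text{ if }\sigma_k>0 .$$
Then $\sum_k\sigma_k\xi_k^2\ge\sum_k\sigma_k\ge0$, so $H\xi$ always lies in the cone. Direct integration gives
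$$F(p)=\pi^2I,\qquad\mathbf E\,\xi\xi^T\preceq\bigl(\tfrac{13}3-\tfrac2{\pi^2}\bigr)I .$$
The variables $s_k/\pi$ are orthonormal. By Proposition 1 and Bessel's inequality, some $T\in\mathcal T$ satisfies
$$\mathbf{Tr}\,TXT^T=\|\mathbf E\,z(H\xi)s^T\|_F^2\le\pi^2\mathbf E|z(H\xi)|^2\le\bigl(\tfrac{13\pi^2}3-2\bigr)\mathbf{Tr}\,PX\le41\,\mathbf{Tr}\,PX .$$

Since $X$ was arbitrary, the minimax theorem gives
$$\inf_{T\in\mathcal T}\max_{X\in\mathbb X}\mathbf{Tr}\,(T^TT-41P)X\le0 .$$
The set $\mathbb X$ contains a positive definite matrix, so the infimum is attained. Testing the minimizer on matrices of rank one shows that $|Tx|^2\le41x^TPx$ whenever $x^TSx\ge0$. The S-lemma and a Schur complement give (10). ∎

**Remark.** The constant cannot be replaced by one. In Example 2, add a coordinate $x_0$ that both players observe, and use the cone $|x|^2\le x_0^2$. Take the decisions $x_0\mu_\pm(y_\pm/x_0)$ where $x_0\ne0$ and $|y_\pm|\le2|x_0|$, and zero elsewhere. They give $|z|^2\le\gamma x_0^2$ on the cone for some $\gamma<1$. Comparing $x_0=1$ with $x_0=-1$ shows that every linear decision needs $\gamma\ge1$.

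If the premise depends on the action, then no constant works.

**Example 3.** Let $R>1$. One player observes $x\in\mathbb R^2$ and must ensure that
$$x_1^2\le x_2^2+R^2(u-x_1)^2\ \Longrightarrow\ x_1^2+R^2u^2\le c\,x_2^2 .$$
The decision $u=x_1\mathbf 1\{|x_1|>|x_2|\}$ achieves $c=1$. A linear decision $u=k_1x_1+k_2x_2$ must violate the premise at $(1,0)$, which forces $k_1>1-1/R$. The premise holds at both points $(1,\pm1)$, and $|u|\ge k_1$ at one of them. Hence $c>(R-1)^2$.

## 7. Conclusions

Linear decisions are not optimal for deterministic teams with several quadratic constraints, but their loss is governed by an isoperimetric quantity. The largest loss is exactly $M$ for $M$ squared induced norms. It is of order $M\ln(2+L/M)$ for $M$ quadratic objectives on $L$ ellipsoids, and it is bounded by a universal constant for one objective on a quadratic cone. In each case, a semidefinite program achieves the guarantee against all nonlinear decisions, independently of the size and information structure of the team.

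We have not determined the best numerical constants in Theorems 2, 3 and 5. The teams in Theorems 3 and 4 have many players, and the sharp factors for a fixed number of players remain open. For premises that depend on the decisions, we have shown that linear decisions have no guarantee, but we have not addressed the complexity of finding the best one.

## Appendix

### Game theory and quadratic forms

**Minimax theorem** [22]. Let $U$ and $W$ be nonempty convex subsets of finite-dimensional spaces, with $W$ compact. Let $f$ be continuous, convex on $U$ and concave on $W$. Then $\inf_U\max_Wf=\max_W\inf_Uf$. If the infimum on the left is attained, there is a saddle point.

**S-lemma** (Yakubovich; see [20]). Let $Q,S\in\mathbb S^n$, where $S$ has a positive eigenvalue. If $x^TQx\ge0$ whenever $x^TSx\ge0$, then $Q\succeq\tau S$ for some $\tau\ge0$.

### Convex geometry

**Prékopa's theorem** (see [5]). If $f(\theta,\xi)$ is log-concave, then so is $\theta\mapsto\int f(\theta,\xi)\,d\xi$, provided the integrals are finite.

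**Brunn's theorem** (see [5]). Among the sections of a symmetric convex body by translates of a fixed subspace, the central section has the largest volume.

**Anisotropic Sobolev inequality** [11]. Let $\mathbb B$ be the unit ball of a norm on $\mathbb R^q$, $q\ge2$. Every compactly supported Lipschitz function $f$ satisfies
$$\int\|\nabla f\|_*\ge q\,(\operatorname{vol}\mathbb B)^{1/q}\,\|f\|_{L^{q/(q-1)}}.$$
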